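\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathrm{Pr}}
\newcommand{\row}{\mathrm{row}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\begin{document}

\title{What node features add to graphon estimation: minimax rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Node features improve graphon estimates in experiments, most visibly where the graphon has local structure. Yet the rate proved by Su, Wong and Lee is no better than the rate without features. This paper determines what features contribute when they are noisy values of an unknown function of the latent label. We find the minimax rate of the entrywise error, including logarithms, in terms of the size and density of the network, the smoothness of the graphon, and the number and noise level of the features. For every $L_q$ loss with $q\ge2$ we find the rate up to a factor $\sqrt{\log n}$. The only case left out combines nearly noiseless features with a graphon smoother than Lipschitz. For dense Lipschitz graphons, features can gain a power of $n$ for every $q>2$, but not for $q=2$. For smoother graphons, the network and the features together give a faster rate than either does alone. Whenever features improve the entrywise rate, the optimal rate is attained in polynomial time. We also show how much information per node any kind of feature must carry in order to help.
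\end{abstract}

\section{Introduction}

In the graphon model of a network, each node has a hidden label in $[0,1]$, and two nodes are linked with a probability that is a smooth function of their labels. Estimating these probabilities would be ordinary regression if the labels could be seen. Most network data sets also record attributes of the nodes, and these say something about the labels. It is natural to expect that they make estimation easier.

\citet{su} formalized this idea by modeling the features as an unknown function of the label plus noise. Their method, FANS, adds a feature distance to the neighborhood smoothing of \citet{zlz}. In their experiments it lowers the error, and it recovers a local pattern that the same method without features misses. Their theorem, however, shows no gain in the rate of convergence. They suggest that the flexibility of the feature model is the reason, and that the benefit of features lies in finite samples.

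This leaves a basic question open. Can noisy features, related to the labels in an unknown way, improve the best possible rate, and if so by how much? The present paper answers it with matching upper and lower bounds. Features do improve the rate, and they do so on local structure, which the mean squared error averages away.

Section~\ref{sec:background} gives the model, earlier work and a summary of the results. Section~\ref{sec:method} constructs the estimators, Section~\ref{sec:theory} states the theorems, and Section~\ref{sec:discussion} discusses their limits. The appendices contain the proofs.

\section{Background}
\label{sec:background}

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\bm M_{IJ}$ for the submatrix with rows $I$ and columns $J$. A dyadic number is an integer power of two.

\subsection{Graphon, features, and losses}

Let $u_1,\dots,u_n$ be independent and uniform on $[0,1]$. Given these labels, we observe independently
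\begin{equation}
\label{eq:model}
A_{ij}=A_{ji}\sim\text{Bernoulli}\big(\rho\,w(u_i,u_j)\big)\ \ (i<j),\qquad
\bm X_i=f(u_i)+\sigma\bm e_i,\quad \bm e_i\sim N(0,\bm I_p),
\end{equation}
and $A_{ii}=0$. The graphon $w$ and the function $f:[0,1]\to\mathbb R^p$ are unknown. The density $\rho\in[1/n,1]$ is known, and $d=n\rho$. The setting of \citet{su} is the dense one, $\rho=1$. The target is the matrix $\bm W$ with $W_{ij}=w(u_i,u_j)$. We put $\bm Y=\bm A/\rho$.

An error matrix $\bm M$ is measured by
\[
|\bm M|_q=\Big(\frac1{n(n-1)}\sum_{i\ne j}|M_{ij}|^q\Big)^{1/q},\quad
|\bm M|_\infty=\max_{i\ne j}|M_{ij}|,\quad
|\bm M|_\row=\max_i\Big(\frac1{n-1}\sum_{j\ne i}M_{ij}^2\Big)^{1/2},
\]
where $2\le q<\infty$. The larger $q$ is, the more a small group of badly estimated nodes matters.

\subsection{Related work}

Without features, the minimax mean squared error was found by \citet{glz} and \citet{ktv}, and its computational limits were studied by \citet{luo}. For dense Lipschitz graphons the rate in $|\cdot|_2$ is $n^{-1/2}$ up to a logarithm, as it is with known labels. The proofs of \citet{zlz} and \citet{su} bound $|\cdot|_\row$ by $(\log n/n)^{1/4}$ at best, for piecewise Lipschitz graphons. Entrywise bounds have been obtained under identifiability conditions on the rows of the matrix \citep{feng,aalipur}. We impose no such condition on $w$.

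Side information is known to help in several other settings. These include block models \citep{csbm}, latent position models \citep{leexie}, and matrix estimation and imputation with covariates \citep{yu,acy,sunzhang,yangma}. To our knowledge, the minimax rate in model \eqref{eq:model} with noisy features and unknown $f$ has not been determined.

Several of our ingredients adapt known ideas. Principal components on shrinking neighborhoods are used in manifold learning \citep{lmr}, and local principal components after matching are used by \citet{feng}. Correcting an average by row and column terms resembles the doubly robust estimator of \citet{dwivedi}. Predicting an entry by weights fitted on other entries is the idea of synthetic controls \citep{adh}. The two feature terms in \eqref{eq:tau} below parallel the two regimes of exact recovery in Gaussian mixtures \citep{ndaoud}. Our selection rule is a version of that of \citet{lepski}.

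\subsection{Our contribution}

Suppose that $w$ has smoothness $\alpha\ge1$ and that $f/\sqrt p$ is bi-Lipschitz. The features enter the answer through one number, their \emph{resolution}
\begin{equation}
\label{eq:tau}
\tau=\max\{\tau_0,\tau_1,\tau_2\},\qquad
\tau_0=\Big(\frac{\log n}{nd}\Big)^{1/4},\quad
\tau_1=\sigma\sqrt{\frac{\log n}{p}},\quad
\tau_2=\Big(\frac{\sigma^4\log n}{np}\Big)^{1/5}.
\end{equation}
Here $\tau_1$ comes from the noise in the features of one node, and $\tau_2$ from having to learn $f$. The floor $\tau_0$ is the error for a Lipschitz graphon with known labels. Let
\[
\delta=\min\{1,\sqrt{\log n/d}\},\qquad t_*=\delta^{2/(2\alpha+1)},
\]
so that $n^{-1/2}\le\tau_0\le\delta\le t_*\le1$. Define
\begin{equation}
\label{eq:psi}
\psi(t)=\begin{cases}
t,& t\le\delta,\\
\delta\,(t/\delta)^{1/(2\alpha-1)},&\delta\le t\le t_*,\\
\delta^{2\alpha/(2\alpha+1)},& t\ge t_*,
\end{cases}
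\qquad
\psi_q(t)=\min\{t,\delta\}^{2/q}\,\psi(t)^{1-2/q},
\end{equation}
and $\psi_\infty=\psi_\row=\psi$. These functions are nondecreasing, and $\psi_q(ct)\ge c\,\psi_q(t)$ for $c\le1$.

We prove that the minimax entrywise error has order $\psi(\tau)$, and that the minimax error in $|\cdot|_q$ is $\psi_q(\tau)$ up to $\sqrt{\log n}$. For $\alpha>1$ the lower bounds require $\max\{\tau_1,\tau_2\}\ge\tau_0$. One estimator attains all these rates without knowing $f$ or $\sigma$, and loses nothing in rate if the features are useless. The same formula, with $e^{-\mathcal I}$ in place of $\tau$, limits what can be gained from any features that carry $\mathcal I$ nats per node.

\section{Methodology}
\label{sec:method}

Let $\ell=\lceil\alpha\rceil-1$. The constants $\kappa,k_0,C_0,\dots,C_4$ are chosen large enough, in this order, and depend only on the function classes of Section~\ref{sec:theory}. The constant $\kappa$ is dyadic.

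\subsection{Feature localized smoothing}

Fix a dyadic trial resolution $t\in[C_0\tau_0,1]$. The estimator $\hat{\bm W}^t$ has three steps.
\begin{enumerate}
\item From the features, build a reflexive and symmetric relation $\sim_r$ for each dyadic $r\ge t$ (Section~\ref{sec:compare}). The aim is that
\begin{equation}
\label{eq:rel}
|u_i-u_j|\le r\ \Longrightarrow\ i\sim_r j\ \Longrightarrow\ |u_i-u_j|\le\kappa r.
\end{equation}
\item Choose greedily a maximal set of \emph{centers}, no two of which are related by $\sim_{2\kappa t}$. Assign each node to a center related to it by $\sim_t$ if there is one, and otherwise to a center related to it by $\sim_{2\kappa t}$. This divides the nodes into \emph{cells}. Let $\bm K$ be the matrix that averages within cells, and let $\bm R=\bm I-\bm K$.
\item With $\bm G=\bm R\bm W$ we have the identity $\bm W=\bm K\bm W\bm K+\bm G+\bm K\bm G^T$. Estimate $\bm G$ as in Section~\ref{sec:within}, and return
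\[
\hat{\bm W}^t=\bm K\bm Y\bm K+\hat{\bm G}+\bm K\hat{\bm G}^T,
\]
with entries truncated to $[0,1]$.
\end{enumerate}
The matrix $\bm G$ holds the differences between nodes that the features cannot tell apart. Both $\bm G$ and its variation are of order $t$. It can therefore be smoothed over a window much wider than a cell, and this produces the middle case of \eqref{eq:psi}.

\subsection{Comparing nodes through their features}
\label{sec:compare}

Raw distances between feature vectors are too noisy when $p$ is large. We instead project on directions learned from nearby nodes, working from coarse to fine scales.

Put $\bm x_k=\bm X_k/\sqrt p$ and $m_0=nt/4$. For $r\ge1/\kappa$ all nodes are related. To decide the other relations for one given pair, fix disjoint sets $S_r$ of $\lceil m_0/r\rceil$ nodes, one for each dyadic $r\in[t,1/\kappa)$, that avoid this pair. Their total size is at most $n/2+\log_2n$. The recursion below defines $\sim_r$ on all nodes outside $S_r\cup S_{2r}\cup\cdots$, and we keep its verdicts on the given pair.

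For $c,c'\in S_r$, let $N_{cc'}=\{k\in S_r:k\sim_{2r}c\text{ or }k\sim_{2r}c'\}$. Let $\bm Z_{cc'}$ have as rows the vectors $\bm x_k$, $k\in N_{cc'}$, minus their mean. Let $\hat{\bm Z}_{cc'}$ be its singular value decomposition truncated at rank $k_0$. Declare $i\sim_rj$ if $i\sim_{2r}j$ and
\begin{equation}
\label{eq:test}
\|\hat{\bm Z}_{cc'}(\bm x_i-\bm x_j)\|\le\kappa^{7/4}\sqrt{m_0}\,r^2
\quad\text{for all }c,c'\in S_r\text{ with }c\sim_{2r}i,\ c'\sim_{2r}j.
\end{equation}

\subsection{Estimating the differences within cells}
\label{sec:within}

Let $h$ be the smallest dyadic number that is at least $C_1\max\{t,(\delta/t)^{2/(2\alpha-1)}\}$. If $\alpha=1$ or $h>1$, set $\hat{\bm G}=0$. Otherwise put $m=nh$ and $M=\lfloor h/(100\kappa^2t)\rfloor$, and proceed as follows for each $(i,j)$, including $i=j$.
\begin{enumerate}
\item Let $I$ be a union of $M$ cells with centers $c\sim_hi$, and $J$ a union of $M$ other cells with centers $c\sim_hj$. The cells of $i$ and $j$ are not used. If this is impossible, set $\hat G_{ij}=0$.
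\item Let $\bm v_1,\dots,\bm v_\ell$ be the leading left singular vectors of $\bm H=(\bm R\bm Y)_{IJ}$. Truncate their entries at $\pm C_2/\sqrt m$ to get $\tilde{\bm v}_1,\dots,\tilde{\bm v}_\ell$.
\item Let $\hat{\bm b}$ minimize $\max_a|\tilde{\bm v}_a^T(\bm H\bm b-(\bm R\bm Y)_{Ij})|$ over $\|\bm b\|_\infty\le C_2/m$. Set $\hat G_{ij}=(\bm R\bm Y)_{iJ}\hat{\bm b}$.
\end{enumerate}
Thus $\hat{\bm W}^t$ requires polynomially many singular value decompositions and linear programs.

\subsection{Two estimators that ignore the features}
\label{sec:net}

These serve as a safeguard against useless features. Both use exhaustive search.

The first, $\hat{\bm W}^{\rm ls}$, is a discretized form of the estimator of \citet{glz}. It is the least squares fit to the off-diagonal entries of $\bm Y$ among symmetric block matrices with $k=\lceil\sqrt n\rceil$ blocks and entries in $\{0,1/k,\dots,1\}$.

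The second, $\hat{\bm W}^{\rm net}$, is zero if $t_*>1/2$. Otherwise, for $i\ne j$, let $S$ be the set of the other nodes and
\[
\mathcal A=\{\bm a\in\mathbb R^S:\|\bm a\|_1\le C_3,\ \|\bm a\|_\infty\le C_3/\lceil nt_*\rceil\}.
\]
Among $S\times S$ matrices with columns in $\mathcal A$, let $\hat{\bm B}$ minimize $\max_{\bm a,\bm b\in\mathcal A}|\bm a^T\bm Y_{SS}(\bm I-\bm B)\bm b|$. Let $\hat{\bm a}\in\mathcal A$ minimize $\|(\bm a^T\bm Y_{SS}-\bm Y_{iS})\hat{\bm B}\|_\infty$. Set $\hat W^{\rm net}_{ij}=\hat{\bm a}^T\bm Y_{Sj}$.

\subsection{Selecting the resolution}

Start with the set
\[
\mathcal C=\big\{\bm M\in[0,1]^{n\times n}:|\bm M-\hat{\bm W}^{\rm net}|_\infty\le C_4\psi(1),\ |\bm M-\hat{\bm W}^{\rm ls}|_2\le C_4\delta\big\}.
\]
Go through the dyadic $t\in[C_0\tau_0,t_*]$ in decreasing order. At each step intersect the current set with
\[
\mathcal C_t=\{\bm M:|\bm M-\hat{\bm W}^t|_\infty\le C_4\psi(t)\},
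\]
and stop just before it would become empty. The final estimator $\hat{\bm W}$ is any element of the resulting set, or zero if $\mathcal C$ is empty. It does not use $\sigma$.

\section{Theoretical Results}
\label{sec:theory}

Fix $\alpha\ge1$ and $L\ge3$.

\begin{definition}[Smooth graphon family]
$\mathcal W$ consists of the symmetric $w:[0,1]^2\to[0,1]$ whose partial derivatives of order at most $\ell$ are bounded by $L$, and whose derivatives of order $\ell$ are $(\alpha-\ell)$-H\"older with constant $L$.
\end{definition}

\begin{definition}[Informative feature family]
$\mathcal F$ consists of the $f:[0,1]\to\mathbb R^p$ such that
\[
L^{-1}|u-v|\le\|f(u)-f(v)\|/\sqrt p\le L|u-v|\qquad\text{for all }u,v.
\]
\end{definition}

For $p=1$ this says that $f$ is monotone with slope bounded above and below. For larger $p$, no single coordinate needs to be monotone. The function $f$ need not share the smoothness of $w$. For $q\in[2,\infty]\cup\{\row\}$ let
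\[
\mathcal R_q=\inf_{\tilde{\bm W}}\ \sup_{w\in\mathcal W,\,f\in\mathcal F}\E\,|\tilde{\bm W}-\bm W|_q ,
\]
where the infimum is over all estimators based on $(\bm A,\bm X)$. The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide constants that depend only on $(\alpha,L)$. All statements hold for $n\ge n_0(\alpha,L)$, uniformly in $\rho$, $p$ and $\sigma$.

\begin{theorem}[Minimax rates]
\label{thm:main}
Suppose that $\alpha=1$ or that $\max\{\tau_1,\tau_2\}\ge\tau_0$. Then
\[
\mathcal R_\infty\asymp\psi(\tau),\qquad\text{and}\qquad
\frac{\psi_q(\tau)}{\sqrt{\log n}}\lesssim\mathcal R_q\lesssim\psi_q(\tau)\quad\text{for }q\in[2,\infty)\cup\{\row\}.
\]
\end{theorem}

\begin{theorem}[Computation and adaptation]
\label{thm:upper}
Let $w\in\mathcal W$ and $q\in[2,\infty]\cup\{\row\}$.
\begin{itemize}
\item[(a)] If $f\in\mathcal F$ and $t\in[C_0\tau,1]$ is dyadic, then $\E|\hat{\bm W}^t-\bm W|_\infty\lesssim\psi(t)+t^\alpha$. In particular, if $\tau\le t_*$ and $\sigma$ is known, the rate $\psi(\tau)$ is attained in polynomial time.
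\item[(b)] If $f\in\mathcal F$, then $\E|\hat{\bm W}-\bm W|_q\lesssim\psi_q(\tau)$.
\item[(c)] For completely arbitrary $\bm X$, $\E|\hat{\bm W}-\bm W|_q\lesssim\psi_q(1)$.
\end{itemize}
\end{theorem}

Taking $\sigma$ large in Theorem~\ref{thm:main} shows that $\psi_q(1)$ is the rate without features. So features improve the entrywise rate exactly when $\tau\ll t_*$, and by (c) they need never harm it. Table~\ref{tab} gives examples. We point out three consequences.

\begin{table}[ht]
\centering
\caption{Minimax rates for $\rho=\sigma=1$, ignoring logarithms.}
\label{tab}
\smallskip
\begin{tabular}{lccc}
\hline
& $p\le n^{2/5}$ & $n^{2/5}\le p\le n^{2/3}$ & $n^{2/3}\le p\le n^{3/2}$\\
\hline
$|\cdot|_2$, any $\alpha\ge1$ & $n^{-1/2}$ & $n^{-1/2}$ & $n^{-1/2}$\\
$|\cdot|_\infty$ or $|\cdot|_\row$, $\alpha=1$ & $n^{-1/3}$ & $n^{-1/3}$ & $(np)^{-1/5}$\\
$|\cdot|_\infty$ or $|\cdot|_\row$, $\alpha=2$ & $n^{-2/5}$ & $n^{-1/3}p^{-1/6}$ & $n^{-2/5}p^{-1/15}$\\
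\hline
\end{tabular}
\end{table}

\emph{The loss decides whether a gain is visible.} For dense Lipschitz graphons, and ignoring logarithms, features can lower the error in $|\cdot|_q$ from $n^{-(1+1/q)/3}$ to $n^{-1/2}$. This is a power of $n$ for every $q>2$, and nothing for $q=2$, the loss in the theorem of \citet{su}.

\emph{The two sources reinforce each other.} Take $\alpha=2$ and $p=n^{2/3}$ in Table~\ref{tab}. The network alone gives $n^{-2/5}$. A fixed function of $(\bm X_i,\bm X_j)$ cannot predict $W_{ij}$ better than $p^{-1/2}=n^{-1/3}$, even for $w=(u+v)/2$ and $f(u)=(u,\dots,u)$. Together they give $n^{-4/9}$.

\emph{The flexible feature model is often free.} Since $\tau_2^5=\tau_1^4\,p/(n\log n)$, the term $\tau_2$ matters only if $p>n\tau_1\log n$.

The last theorem shows that \eqref{eq:psi} is not tied to additive Gaussian noise.

\begin{theorem}[Arbitrary features]
\label{thm:info}
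Replace the feature equation in \eqref{eq:model} by any known conditional law of $\bm X_i$ given $u_i$, with mutual information $I(u_i;\bm X_i)\le\mathcal I$. Then for $q\in[2,\infty]\cup\{\row\}$,
\[
\inf_{\tilde{\bm W}}\ \sup_{w\in\mathcal W}\E|\tilde{\bm W}-\bm W|_q\gtrsim\frac{\psi_q(e^{-\mathcal I})}{(1+\mathcal I)^2\sqrt{\log n}}.
\]
\end{theorem}

Hence features with at most $\log(1/t_*)$ nats per node, which is about $(\log d)/(2\alpha+1)$, gain at most a power of $\log n$. This covers any fixed number of bounded features with fixed noise, and for them it supports the view of \citet{su} that the benefit is not one of rate. The threshold is sharp to leading order when $d$ is a power of $n$. Indeed, the single feature $u_i+\sigma e_i$ with $\sigma\le1$ carries $\log(1/\sigma)+O(1)$ nats, and Theorem~\ref{thm:upper} applies to it.

\section{Discussion}
\label{sec:discussion}

The least favorable graphons in Appendix~\ref{app:lower} show where features act. A node's behavior toward a small group can be learned only from its few possible links to that group. Features allow it to borrow the links of other nodes that the network cannot recognize as similar. The pairs concerned are too few to change the order of the mean squared error, but they dominate every stronger loss.

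Some limits should be stated. For $\alpha>1$ and $\max\{\tau_1,\tau_2\}<\tau_0$ we prove the upper bound $\tau_0$ and do not claim that it is sharp. Our graphons are smooth on the whole square, whereas \citet{su} allow jumps. The estimators use $\alpha$, $L$ and $\rho$, and the adaptive estimator $\hat{\bm W}$, unlike $\hat{\bm W}^t$, is not computed in polynomial time. The constants were chosen for the proofs and not for practical use.

\appendix

\section{Proof of Theorem~\ref{thm:upper}}
\label{app:upper}

Each concentration bound below is taken to fail with probability at most $n^{-20}$. Fewer than $n^{10}$ are used, so they hold together with probability at least $1-1/n$. The lemmas are asserted on this event.

We use two standard facts. First, by Chernoff's bound on a grid, for a fixed set $S$ of nodes,
\begin{equation}
\label{eq:design}
\text{every subinterval of $[0,1]$ of length $x\ge n^{1/4}/|S|$ holds between $|S|x/2$ and $2|S|x$ labels of $S$.}
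\end{equation}
Second, let $\bm E=\bm Y-\bm W$. Given the labels and features, its entries above the diagonal are independent and centered, and both their variances and their absolute values are at most $1/\rho$. Its diagonal entries are at most $1$ in absolute value. Consider a linear combination of $O(k)$ off-diagonal entries, with coefficients of size $O(1/k)$ that are independent of those entries. By Bernstein's inequality, with probability at least $1-2e^{-x}$ its absolute value is
\begin{equation}
\label{eq:bern}
O\Big(\sqrt{x/(\rho k)}+x/(\rho k)\Big).
\end{equation}

We first show that the features locate the nodes at resolution $\tau$.

\begin{lemma}
\label{lem:loc}
If $f\in\mathcal F$ and $t\ge C_0\tau$, then \eqref{eq:rel} holds for all $i,j$ and all dyadic $r\ge t$.
\end{lemma}

\begin{proof}
Condition on the labels and consider one run of the recursion. Put $F=f/\sqrt p$, $\varsigma=\sigma/\sqrt p$ and $\eta=1/C_0$. For $C_0\ge2$ and $r\ge t$, the definitions of $\tau_1$ and $\tau_2$ give
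\begin{equation}
\label{eq:snr}
\varsigma\sqrt{\log n}\le\eta r,\qquad \varsigma^2\sqrt{p\log n}\le\eta\sqrt{m_0}\,r^2.
\end{equation}
In this proof $K$ denotes constants that depend on $L$ and $\kappa$ but not on $k_0$ or $C_0$.

The claim is trivial for $r\ge1/\kappa$. Assume it at level $2r$. Take $i\sim_{2r}j$ outside $S_r\cup S_{2r}\cup\cdots$, and take $c,c'$ as in \eqref{eq:test}. The labels of $N=N_{cc'}$ lie in an interval of length $10\kappa r$, so $|N|\le40\kappa m_0$ by \eqref{eq:design}. Write
\[
\bm Z=\bm Z_{cc'}=\bm\Phi+\varsigma\bm\Gamma\bm\Theta,\qquad\bm\Phi=\bm\Gamma\bm\Phi^0,\qquad\bm\Delta=F(u_i)-F(u_j).
\]
Here $\bm\Gamma$ is the centering projection on $\mathbb R^N$, the rows of $\bm\Phi^0$ are $F(u_k)-F(u_c)$, and the rows of $\bm\Theta$ are $\bm e_k$. We have $\|\bm\Phi^0\|\le K\sqrt{m_0}\,r$ and $\|\bm\Delta\|\le Kr$. We claim that
\begin{equation}
\label{eq:claim}
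\|\hat{\bm Z}(\bm x_i-\bm x_j)-\bm\Phi\bm\Delta\|\le\sqrt{m_0}\,r^2.
\end{equation}

The set $N$ depends on the noise. However, it is contained in the set $N^*$ of all members of $S_r$ with labels within $10\kappa r$ of $u_c$, which does not, and $|N^*|\le80\kappa m_0$. Apply the standard norm bounds for Gaussian matrices \citep[Sections 4.4 and 4.6]{vershynin} on $N^*$ and pass to submatrices. This gives
\[
\|\bm\Theta\bm\Theta^T-p\bm I\|\le K(\sqrt{m_0p}+m_0),\qquad
\|\bm\Theta(\bm\Phi^0)^T\|\le Km_0r,\qquad
\|\bm\Theta\bm\Delta\|\le K\sqrt{m_0}\,r.
\]
For the middle bound, note that the noise acts only on a fixed subspace of dimension at most $|N^*|$. With \eqref{eq:snr} we obtain
\[
\bm Z\bm Z^T=\bm\Phi\bm\Phi^T+p\varsigma^2\bm\Gamma+\bm\Xi,\qquad\|\bm\Xi\|\le K\eta m_0r^2.
\]
Write $\hat{\bm Z}=\bm\Pi\bm Z$, where $\bm\Pi$ projects on $k_0$ leading eigenvectors of $\bm Z\bm Z^T$ within the range of $\bm\Gamma$, or on that whole range if its dimension is smaller. Then
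\[
\hat{\bm Z}(\bm x_i-\bm x_j)-\bm\Phi\bm\Delta
=-(\bm I-\bm\Pi)\bm\Phi\bm\Delta+\varsigma\bm\Pi\bm\Gamma\bm\Theta\bm\Delta+\varsigma\hat{\bm Z}(\bm e_i-\bm e_j).
\]

For the first term, round the labels of $N$ to $k_0$ values. This shows that the singular value $s_{k_0+1}(\bm\Phi)$ is at most $K\sqrt{m_0}\,r/k_0$. Weyl's inequality on the range of $\bm\Gamma$ gives $\|(\bm I-\bm\Pi)\bm\Phi\|^2\le s_{k_0+1}(\bm\Phi)^2+2\|\bm\Xi\|$. So the first term has norm at most $K(1/k_0+\sqrt\eta)\sqrt{m_0}\,r^2$.

The second term has norm at most $K\eta\sqrt{m_0}\,r^2$.

For the third, each $\hat{\bm Z}_{cc'}$ has rank at most $k_0$ and is a function of the features in $S_r\cup S_{2r}\cup\cdots$. It is therefore independent of $\bm e_i-\bm e_j$, and the third term has norm at most $K\varsigma\sqrt{k_0\log n}\,\|\bm Z\|$. Since $\|\bm Z\|\le K\sqrt{m_0}\,r+\varsigma\sqrt p$, this is at most $K\sqrt{k_0}\,\eta\sqrt{m_0}\,r^2$ by \eqref{eq:snr}. Choosing $k_0$ and then $C_0$ large proves \eqref{eq:claim}.

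Now suppose $|u_i-u_j|\le r$. Then $i\sim_{2r}j$, and for all admissible $c,c'$,
\[
\|\bm\Phi\bm\Delta\|\le\sqrt{40\kappa m_0}\cdot10L\kappa r\cdot Lr\le64L^2\kappa^{3/2}\sqrt{m_0}\,r^2.
\]
Suppose instead that $|u_i-u_j|>\kappa r$ and $i\sim_{2r}j$. Choose $c,c'\in S_r$ with labels within $r$ of $u_i$ and $u_j$ respectively. By \eqref{eq:design}, $N$ contains at least $m_0/2$ disjoint pairs $(k,k')$ with $|u_k-u_i|\le r$ and $|u_{k'}-u_j|\le r$. If $\kappa\ge4L^2$, each pair satisfies
\[
(\bm\Phi\bm\Delta)_k-(\bm\Phi\bm\Delta)_{k'}\ge\|\bm\Delta\|^2-2Lr\|\bm\Delta\|\ge\kappa^2r^2/(2L^2).
\]
Hence $\|\bm\Phi\bm\Delta\|\ge\kappa^2\sqrt{m_0}\,r^2/(4L^2)$. Take $\kappa$ so large that $64L^2\kappa^{3/2}+1\le\kappa^{7/4}<\kappa^2/(4L^2)-1$. By \eqref{eq:claim}, the test \eqref{eq:test} accepts in the first case and rejects in the second.
\end{proof}

By Lemma~\ref{lem:loc}, the labels of distinct centers are more than $2\kappa t$ apart. A cell contains every node within $t$ of its center, and lies within $2\kappa^2t$ of it. It therefore has between $nt/2$ and $8\kappa^2nt$ nodes.

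Suppose $C_1t\le h\le1$. At least $nh/4$ nodes lie within $h/2$ of $u_i$, and their centers lie within $h$ of $u_i$. So at least $h/(32\kappa^2t)\ge2M+2$ centers satisfy $c\sim_hi$, and likewise for $j$. Thus the sets $I$ and $J$ of Section~\ref{sec:within} exist and have size of order $m=nh$. Their labels lie within $2\kappa h$ of $u_i$ and $u_j$ respectively.

The next lemma shows that polynomials cannot concentrate on a few nodes of such sets. For a polynomial $Q$, write $\bm Q=(Q(u_k))_{k\le n}$.

\begin{lemma}
\label{lem:poly}
\begin{itemize}
\item[(i)] Let $h\ge n^{-1/2}$, and let $J$ be a set of $\gtrsim nh$ nodes with labels in an interval $U\subseteq[0,1]$ of length $O(h)$. For each $v\in U$ there is $\bm b^*\in\mathbb R^J$ with $\|\bm b^*\|_\infty\lesssim1/(nh)$ such that $\sum_{l\in J}b^*_lQ(u_l)=Q(v)$ for all $Q$ of degree at most $\ell$.
\item[(ii)] For the set $I$ of Section~\ref{sec:within} and all $Q$ of degree at most $\ell$,
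\[
\max_{k\in I\cup\{i\}}|(\bm R\bm Q)_k|\lesssim m^{-1/2}\|(\bm R\bm Q)_I\|.
\]
\end{itemize}
\end{lemma}

\begin{proof}
We use the Remez inequality \citep{be} in the following form. For each $\gamma>0$ there is $\zeta=\zeta(\gamma,\ell)>0$ such that, for every interval $U$ and every $Q$ of degree at most $\ell$, the set $\{u\in U:|Q(u)|<\zeta\max_U|Q|\}$ consists of at most $\ell$ intervals of total length at most $\gamma|U|$.

(i) For a small constant $\gamma$, this set holds at most half the labels of $J$, by \eqref{eq:design}. Hence $|Q(v)|\le2(\zeta|J|)^{-1}\sum_{l\in J}|Q(u_l)|$. The Hahn--Banach theorem in $\ell_1(J)$ gives $\bm b^*$.

(ii) Let $U$ be the part of $[0,1]$ within $2\kappa h$ of $u_i$, and let $D=\max_U|Q'|$. The left side is $O(Dt)$. Apply the Remez inequality to $Q'$. The centers are $2\kappa t$ apart, so at most $4\gamma\kappa h/t+2\ell$ of the intervals $[u_c-t,u_c+t]\cap[0,1]$ meet the exceptional set. This number is at most $M/2$ for small $\gamma$ and large $C_1$.

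For each remaining center in $I$, $Q$ is monotone on its interval with $|Q'|\ge\zeta D$. The first and last thirds of the interval each hold at least $nt/6$ nodes of the cell, and the values of $Q$ on the two thirds differ by at least $\zeta Dt/3$. The cell therefore contributes $\gtrsim nt\,(Dt)^2$ to $\|(\bm R\bm Q)_I\|^2$. Summing over at least $M/2$ cells gives $\|(\bm R\bm Q)_I\|^2\gtrsim m(Dt)^2$.
\end{proof}

We take $C_2$ larger than the constants that Lemma~\ref{lem:poly} gives for the sets $I$ and $J$.

\begin{lemma}
\label{lem:G}
In the setting of Lemma~\ref{lem:loc}, if $\alpha>1$ and $h\le1$, then
\[
\max_{i,j}|\hat G_{ij}-G_{ij}|\lesssim\epsilon:=t\,h^{\alpha-1}+\delta/\sqrt h .
\]
\end{lemma}

\begin{proof}
Condition on the labels and features. Since $h\le1$, we have $\delta<t\le h$, and so $\log n/(\rho m)=\delta^2/h\le1$. The matrix $\bm H$, the column $(\bm R\bm Y)_{Ij}$ and the row $(\bm R\bm Y)_{iJ}$ use disjoint sets of pairs and no diagonal entry. They are therefore independent.

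\emph{A low rank approximation.} Let $T$ be the Taylor polynomial of $w$ of degree $\ell$ at $(u_i,u_j)$, and let $\bm G^0=\bm R\,(T(u_k,u_l))_{k,l}$. Within distance $O(h)$ of that point, $w-T$ has gradient $O(h^{\alpha-1})$. The matrix $\bm R$ takes differences over distances $O(t)$. Hence
\begin{equation}
\label{eq:bias}
|G_{kl}-G^0_{kl}|\lesssim t\,h^{\alpha-1}\qquad(k\in I\cup\{i\},\ l\in J\cup\{j\}).
\end{equation}
The columns of $\bm G^0_{IJ}$ lie in $\mathcal V=\{(\bm R\bm Q)_I:\deg Q\le\ell\}$, which has dimension at most $\ell$. Lemma~\ref{lem:poly}(i) gives a feasible $\bm b^*$ with $\bm G^0_{kJ}\bm b^*=G^0_{kj}$ for all $k$. The matrix Bernstein inequality \citep{tropp} gives $\|\bm E_{IJ}\|\lesssim\sqrt{m\log n/\rho}+\log n/\rho\lesssim m\epsilon$. Together with \eqref{eq:bias},
\[
\|\bm H-\bm G^0_{IJ}\|\le\lambda\qquad\text{for some }\lambda\asymp m\epsilon.
\]

\emph{The linear program.} The vector $\bm R_{II}\tilde{\bm v}_a$ has entries $O(m^{-1/2})$ and is independent of $\bm E_{Ij}$. By \eqref{eq:bern}, $|\tilde{\bm v}_a^T(\bm R\bm E)_{Ij}|\lesssim\sqrt m\,\epsilon$. Every feasible $\bm b$ has $\|\bm b\|\lesssim m^{-1/2}$, so uniformly in $\bm b$,
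\[
\tilde{\bm v}_a^T\big(\bm H\bm b-(\bm R\bm Y)_{Ij}\big)=\tilde{\bm v}_a^T\bm G^0_{IJ}(\bm b-\bm b^*)+O(\sqrt m\,\epsilon).
\]
Put $\bm g=\bm G^0_{IJ}(\hat{\bm b}-\bm b^*)$. Comparing $\hat{\bm b}$ with $\bm b^*$ gives $|\tilde{\bm v}_a^T\bm g|\lesssim\sqrt m\,\epsilon$ for every $a$.

\emph{The norm of $\bm g$.} Call $a\le\ell$ strong if $s_a(\bm H)>2\sqrt\ell\,\lambda$, and let $\bm\Pi$ project on the span of the strong $\bm v_a$. A strong $\bm v_a$ equals $\bm H\bm z/s_a(\bm H)$ for a unit vector $\bm z$, so its distance from $\mathcal V$ is at most $1/(2\sqrt\ell)$. By Lemma~\ref{lem:poly}(ii), its projection on $\mathcal V$ lies in the cube $[-C_2/\sqrt m,C_2/\sqrt m]^I$. Since $\tilde{\bm v}_a$ is the point of that cube nearest to $\bm v_a$, we get $\|\tilde{\bm v}_a-\bm v_a\|\le1/(2\sqrt\ell)$. Therefore
\[
\|\bm\Pi\bm g\|\le O(\sqrt m\,\epsilon)+\|\bm g\|/2 .
\]
Also $s_{\ell+1}(\bm H)\le\lambda$, so $\|(\bm I-\bm\Pi)\bm G^0_{IJ}\|\le(2\sqrt\ell+1)\lambda$ and $\|(\bm I-\bm\Pi)\bm g\|\lesssim\sqrt m\,\epsilon$. It follows that $\|\bm g\|\lesssim\sqrt m\,\epsilon$.

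\emph{The entry $(i,j)$.} We have $\bm g=(\bm R\bm Q)_I$ for $Q(u)=\sum_{l\in J}(\hat b_l-b_l^*)T(u,u_l)$. Lemma~\ref{lem:poly}(ii) gives
\[
|\bm G^0_{iJ}\hat{\bm b}-G^0_{ij}|=|(\bm R\bm Q)_i|\lesssim\epsilon.
\]
Finally, $\hat{\bm b}$ is independent of $\bm E_{kJ}$ for each $k$ in the cell of $i$. So $|(\bm R\bm E)_{iJ}\hat{\bm b}|\lesssim\epsilon$ by \eqref{eq:bern}. These two bounds and \eqref{eq:bias} prove the lemma.
\end{proof}

It remains to treat the two safeguards.

\begin{lemma}
\label{lem:net}
$|\hat{\bm W}^{\rm ls}-\bm W|_2\lesssim\delta$ and $|\hat{\bm W}^{\rm net}-\bm W|_\infty\lesssim\psi(1)$.
\end{lemma}

\begin{proof}
The first bound is trivial if $\delta=1$, and otherwise it follows from the usual argument \citep{glz,ktv}. There are $e^{O(n\log n)}$ candidates, and one of them, $\bm M^*$, is within $O(n^{-1/2})$ of $\bm W$ in every entry. Take inner products and Frobenius norms over off-diagonal entries. Bernstein's inequality and a union bound give, for all candidates $\bm M$,
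\[
\langle\bm E,\bm M-\bm M^*\rangle\lesssim\|\bm M-\bm M^*\|_F\sqrt{n\log n/\rho}+n\log n/\rho.
\]
The minimizer satisfies $\|\bm M-\bm W\|_F^2\le\|\bm M^*-\bm W\|_F^2+2\langle\bm E,\bm M-\bm M^*\rangle$. So its squared Frobenius error is $O(n\log n/\rho)=O(n^2\delta^2)$.

The second bound is trivial if $t_*>1/2$. Otherwise put $m=\lceil nt_*\rceil$ and $\epsilon=\psi(1)=t_*^\alpha$, so that $\epsilon^2\asymp\log n/(\rho m)$. The polytope $\mathcal A$ has at most $(2n)^m$ vertices, each with $m$ nonzero entries. Apply \eqref{eq:bern} to all pairs of vertices, with $k=m^2$ and $x\asymp m\log n$. The diagonal contributes $O(1/m)$. By bilinearity,
\begin{equation}
\label{eq:cut}
\max_{\bm a,\bm b\in\mathcal A}|\bm a^T\bm E_{SS}\bm b|\lesssim\epsilon.
\end{equation}
For any node $k$, including $i$ and $j$, apply Lemma~\ref{lem:poly}(i) to the nodes of $S$ within $t_*$ of $u_k$. With Taylor's theorem this gives $\bm a^k\in\mathcal A$ such that
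\begin{equation}
\label{eq:rep}
\sup_v\Big|\sum_{l\in S}a^k_l\,w(u_l,v)-w(u_k,v)\Big|\lesssim\epsilon.
\end{equation}

If $\bm B$ has columns in $\mathcal A$ and $\bm b\in\mathcal A$, then $\bm B\bm b\in C_3\mathcal A$. By \eqref{eq:cut}, replacing $\bm Y$ by $\bm W$ changes the criterion for $\hat{\bm B}$ by $O(\epsilon)$. Comparing with the matrix whose columns are $\bm a^k$, $k\in S$, we get
\begin{equation}
\label{eq:B}
\max_{\bm a,\bm b\in\mathcal A}|\bm a^T\bm W_{SS}(\bm I-\hat{\bm B})\bm b|\lesssim\epsilon.
\end{equation}
Given the labels, $\hat{\bm B}$ is independent of $\bm E_{iS}$, so $\|\bm E_{iS}\hat{\bm B}\|_\infty\lesssim\epsilon$. Here Bernstein's inequality applies because each $\bm a\in\mathcal A$ has $\|\bm a\|^2+\|\bm a\|_\infty\lesssim1/m$. By \eqref{eq:cut} and \eqref{eq:rep}, the criterion for $\hat{\bm a}$ therefore equals $\|(\bm a-\bm a^i)^T\bm W_{SS}\hat{\bm B}\|_\infty+O(\epsilon)$. Hence $\|(\hat{\bm a}-\bm a^i)^T\bm W_{SS}\hat{\bm B}\|_\infty\lesssim\epsilon$, and \eqref{eq:B} gives $|(\hat{\bm a}-\bm a^i)^T\bm W_{SS}\bm a^j|\lesssim\epsilon$. Since $\hat{\bm a}$ is independent of $\bm E_{Sj}$, each step in
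\[
\hat{\bm a}^T\bm Y_{Sj}\approx\hat{\bm a}^T\bm W_{Sj}\approx\hat{\bm a}^T\bm W_{SS}\bm a^j\approx(\bm a^i)^T\bm W_{SS}\bm a^j\approx W_{ij}
\]
has error $O(\epsilon)$.
\end{proof}

We can now prove the theorem. The estimators $\hat{\bm W}^t$ and $\hat{\bm W}$ have entries in $[0,1]$, and $\psi_q(\tau)\ge\tau_0\ge n^{-1/2}$. So the exceptional event of probability $1/n$ can be ignored.

\emph{Part (a).} By \eqref{eq:bern} with $k=(nt)^2$, every entry of $\bm K\bm E\bm K$ is
\[
O\big(\tau_0^2/t+\tau_0^4/t^2+1/(nt)\big)=O(\tau_0)=O(\psi(t)).
\]
It remains to show that all entries of $\hat{\bm G}-\bm G$ are $O(\psi(t)+t^\alpha)$.

If $\alpha=1$ or $h>1$, then $\hat{\bm G}=0$ and the entries are $O(t)$. This suffices when $\alpha=1$. It also suffices when $h>1$, since then $t\lesssim\delta$ or $t\gtrsim1$.

Otherwise Lemma~\ref{lem:G} applies. For $t\le t_*$ we have $h\asymp(\delta/t)^{2/(2\alpha-1)}$, and both terms of $\epsilon$ have order $\psi(t)$. For $t>t_*$ we have $h\asymp t$ and $\epsilon\lesssim t^\alpha$.

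For the last claim, note that $\tau^\alpha\le\psi(\tau)$ when $\tau\le t_*$. Take the dyadic $t\in[C_0\tau,2C_0\tau)$, or the zero estimator if this $t$ exceeds $1$.

\emph{Parts (b) and (c).} Lemma~\ref{lem:net} gives $\bm W\in\mathcal C$. So for any features, $|\hat{\bm W}-\bm W|_2\lesssim\delta$ and $|\hat{\bm W}-\bm W|_\infty\lesssim\psi(1)$.

If $f\in\mathcal F$, the proof of (a) gives $\bm W\in\mathcal C_t$ for all dyadic $t\in[C_0\tau,t_*]$. The selection rule passes all these values, so $|\hat{\bm W}-\bm W|_\infty\lesssim\psi(\tau)$. If there is no such $t$, then $\psi(1)\lesssim\psi(\tau)$ and the same bound holds.

Finally, use $|\cdot|_\row\le|\cdot|_\infty$, $|\cdot|_q\le|\cdot|_2^{2/q}|\cdot|_\infty^{1-2/q}$ and $\min\{\psi(\tau),\delta\}=\min\{\tau,\delta\}$. \qed

\section{Proof of Theorem~\ref{thm:main}}
\label{app:lower}

The upper bounds follow from Theorem~\ref{thm:upper}(b). For the lower bounds we hide independent bits in the model and reveal everything else about the labels. The following lemma combines the standard arguments of Assouad and Fano \citep{tsybakov}.

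\begin{lemma}
\label{lem:bits}
Let $s$ be uniform on $\{0,1\}^N$ and let the data have law $Q_s$. Suppose $\mathrm{KL}(Q_s\|Q_{s'})\le\gamma$ whenever $s$ and $s'$ differ in one bit. Then any guess of a given bit is wrong with probability at least $e^{-\gamma}/4$. Any guess of the whole vector is right with probability at most $(\gamma+\log2)/\log N$.
\end{lemma}

\begin{proof}
The first claim is the Bretagnolle--Huber bound, applied given the other bits. For the second, flip a uniformly chosen bit $j$ of $s$ and reveal the result $s'$. Then $j$ is independent of $s'$. Given $s'$, the mutual information between $j$ and the data is at most $\gamma$. A correct guess of $s$ identifies $j$, so Fano's inequality applies.
\end{proof}

For $x>0$ put $h(x)=\min\{1,\max\{t_*,(\delta/x)^{2/(2\alpha-1)}\}\}$. Checking the three cases of \eqref{eq:psi} gives, with $h=h(x)$ and $2\le q\le\infty$,
\begin{equation}
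\label{eq:h}
h^{\alpha-1}\min\{x,h\}=\psi(x),\qquad d\,h\,\psi(x)^2\le\log n,\qquad h^{1/q}\psi(x)=\psi_q(x).
\end{equation}
Also, let $\Sigma$ be $(n^2h)^{-1}$ times the sum of $|M_{kj}|$ over off-diagonal pairs that lie in at most $nh$ rows. H\"older's inequality gives
\begin{equation}
\label{eq:holder}
|\bm M|_q\gtrsim h^{1/q}\,\Sigma,\qquad|\bm M|_\row\gtrsim\Sigma.
\end{equation}

Let $\theta$ be a small constant when $q=\infty$, and that constant divided by $\sqrt{\log n}$ otherwise.

\medskip\noindent\textbf{Case I: $\tau=\max\{\tau_1,\tau_2\}$.}
Put $h=h(\tau)$ and $t=\theta\min\{\tau,h\}$.

\emph{The graphon.} Let $\phi:[0,\infty)\to[0,1]$ be smooth, equal to $1$ on $[0,1/8]$ and to $0$ on $[1/4,\infty)$. For a small constant $c_0$, the function
\begin{equation}
\label{eq:hard}
w(u,v)=\tfrac12+c_0h^\alpha\big\{\phi(u/h)\sin(v/h)+\phi(v/h)\sin(u/h)\big\}
\end{equation}
belongs to $\mathcal W$ and takes values in $[1/4,3/4]$.

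\emph{The bits.} Cut the line into segments $[4\nu t,4(\nu+1)t)$. Call a segment active if it lies in $[1/2,1]$ and $|\cos(v/h)|\ge1/20$ on it. At least half of $[1/2,1]$ satisfies $|\cos(v/h)|\ge1/10$, and $t\le\theta h$. So the active segments have total length at least $1/5$.

Call a node active if its label is in the first half of an active segment. Such a label can be written as
\[
u_j=4\nu t+y_j+s_jt,\qquad y_j\in[0,t),\quad s_j\in\{0,1\}.
\]
Reveal the labels of the inactive nodes, and $(\nu,y_j)$ for the active ones. The bits $s_j$ remain independent and uniform. With probability tending to one, the revealed information has the following properties, on which we condition. There are at least $n/20$ active nodes. Each segment holds at most $8nt$ labels. At least $nh/16$ labels lie in $[0,h/8]$, and at most $nh$ lie in $[0,h/4]$.

\emph{Information in the network.} Flipping $s_j$ changes $W_{kj}$ only if $u_k\le h/4$. By \eqref{eq:h}, the change is at most $c_0th^{\alpha-1}=c_0\theta\psi(\tau)$. If $u_k\le h/8$, it is at least $c_0\theta\psi(\tau)/20$. The divergence between the two laws of $\bm A$ is therefore
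\[
O\big(nh\,\rho\,\theta^2\psi(\tau)^2\big)=O(\theta^2\log n).
\]

\emph{Information in the features, when $\tau=\tau_1$.} Take $f(u)=(u,\dots,u)$. A flip has divergence $pt^2/(2\sigma^2)\le\theta^2\log n$.

\emph{Information in the features, when $\tau=\tau_2>\tau_1$.} Here $p\ge2$, since $p=1$ would give $\tau_2<1/n<\tau_0$. We choose $f$ at random. Let $F_1,F_2$ be continuous and vanish at $0$. Their slopes are $0$ and $1$ respectively on the first half of each segment, and $2$ and $-1$ on the second half. Let $\bm\xi_\nu$ be independent and uniform on $\{-1,1\}^{p-1}$. On segment $\nu$ put
\[
f(u)=\sqrt p\,\Big(F_1(u),\ F_2(u)\,\bm\xi_\nu/\sqrt{p-1}\Big).
\]

We check that $f\in\mathcal F$. The curve $f/\sqrt p$ is continuous with speed at most $\sqrt5$. For $u<v$, let $y$ be the length of the part of $[u,v]$ that lies in second halves. If $y\ge(v-u)/4$, the first coordinate moves by at least $(v-u)/2$. Otherwise $[u,v]$ contains no complete second half, as that would force $y\ge(v-u)/3$. It then meets only one first half. The last $p-1$ coordinates move along a straight line by at least $3(v-u)/4$ there, and by at most $(v-u)/4$ elsewhere. In both cases $\|f(u)-f(v)\|/\sqrt p\ge(v-u)/2$.

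Now flip the bit of an active node $j$ in segment $\nu$. This changes neither the law of the other nodes' features nor that of the first coordinate of $\bm X_j$. For each other coordinate $l$ and each node $k$ in the segment, $X_{kl}/\sigma$ is $a_k\xi_{\nu l}$ plus standard normal noise, where $0\le a_k\le a:=3t/\sigma$. Given the other nodes' features, the signs $\xi_{\nu l}$ are independent with means
\[
\mu_l=\tanh\Big(\sum_{k\ne j}a_kX_{kl}/\sigma\Big).
\]
With $V=\sum_{k\ne j}a_k^2$, we have $\E\mu_l^2\le\min\{1,V+V^2\}\le2V\le16nta^2$. Relative to the standard normal law, $X_{jl}/\sigma$ has conditional density
\[
r(x)=e^{-a_j^2/2}\{\cosh(a_jx)+\mu_l\sinh(a_jx)\},
\]
and the flip changes only $a_j$.

If $a\le1$, then $r(x)\ge e^{-1/2-|x|}$ and $|r(x)-1|\lesssim(|\mu_l|a+a^2)e^{2|x|}$ for both values of $a_j$. The $\chi^2$ divergence, and hence the Kullback--Leibler divergence, is then $O(\mu_l^2a^2+a^4)$. If $a>1$, convexity bounds the latter by $a^2/2\le a^4$. By the chain rule, the flip has divergence
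\[
O(p\cdot nt\cdot a^4)=O(npt^5/\sigma^4)=O(\theta^5\log n).
\]

\emph{Conclusion.} Given the bits, $\bm A$ and $\bm X$ are independent. So Lemma~\ref{lem:bits} applies with $\gamma=O(\theta^2\log n)$ and $N\ge n/20$. For $u_k\le h/8$ and active $j$, the entry $W_{kj}$ takes one of two known values according to $s_j$, and these differ by $\gtrsim\theta\psi(\tau)$.

If $q=\infty$, some bit is missed with probability at least $1/2$, and $\mathcal R_\infty\gtrsim\psi(\tau)$. Otherwise $\gamma=O(1)$, and each of these $\gtrsim n^2h$ entries has expected absolute error $\gtrsim\theta\psi(\tau)$. Then \eqref{eq:holder} and \eqref{eq:h} give $\mathcal R_q\gtrsim\psi_q(\tau)/\sqrt{\log n}$.

\medskip\noindent\textbf{Case II: $\alpha=1$ and $\tau=\tau_0$.}
Now $\psi_q(\tau)=\tau_0$, and this is the classical regression bound. Fix $f\in\mathcal F$, reveal all labels, and assume \eqref{eq:design}. Put $t=\theta\tau_0$, and place $N=\lfloor1/(2t)\rfloor^2\ge n^{1/3}$ disjoint squares of side $t$ in $[0,1/2]\times[1/2,1]$. On square $\nu$, let $w$ be $1/2$ plus $s_\nu$ times the distance to the boundary of the square. Extend $w$ by symmetry, and by $1/2$ elsewhere.

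A flip has divergence $O(\rho(nt)^2t^2)=O(\theta^4\log n)$. A fixed fraction of all pairs lie in the middle ninth of some square, where the bit moves $W_{ij}$ by at least $t/3$. Lemma~\ref{lem:bits} and \eqref{eq:holder} with $h=1$ finish the proof as in Case~I. \qed

\section{Proof of Theorem~\ref{thm:info}}

Let $u_j'$ be a conditionally independent copy of $u_j$ given $\bm X_j$. Then $I(u_j;u_j')\le\mathcal I$. Put $x=e^{-\mathcal I-2}/2$ and $\pi=\pr(|u_j-u_j'|\le x)$. For independent uniform labels this event has probability at most $e^{-\mathcal I-2}$. The data processing inequality gives $\pi(\mathcal I+2)\le\mathcal I+\log2$, so $1-\pi\ge1/(\mathcal I+2)$. There are $O(1+\mathcal I)$ dyadic numbers in $[x,1]$. For one of them, say $t$,
\[
\pr\big(t/2<|u_j-u_j'|\le t\big)\gtrsim(1+\mathcal I)^{-2}.
\]

Let $h=h(t)$ and $\theta=1/\sqrt{\log n}$. Choose $U$ uniformly from three disjoint subintervals of $[0,1]$ of length $h/4$. Let $\phi_U$ be a fixed smooth bump rescaled to $U$, with values in $[0,1]$ and equal to $1$ on the middle half of $U$. Let $g(v)=\sin(\omega v/h+\varphi)$, where $\omega$ is uniform on $[0,1]$ and $\varphi$ is uniform on $[0,2\pi]$, all choices being independent. As in \eqref{eq:hard}, take
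\[
w(u,v)=\tfrac12+c_0\theta h^\alpha\{\phi_U(u)g(v)+\phi_U(v)g(u)\}\in\mathcal W.
\]
If $t/2<|v-v'|\le t$, then $h^\alpha|g(v)-g(v')|\le2\psi(t)$ by \eqref{eq:h}. Moreover,
\[
h^\alpha\,\E_{\omega,\varphi}|g(v)-g(v')|\asymp h^\alpha\,\E_\omega\Big|\sin\frac{\omega(v-v')}{2h}\Big|\gtrsim\psi(t).
\]

Fix $j$. Reveal $w$, all other labels, and the unordered pair $\{u_j,u_j'\}$. Given this information and the features, the two candidates for $u_j$ are equally likely. Consider the event that $t/2<|u_j-u'_j|\le t$, that both candidates lie outside $U$, and that the other labels satisfy \eqref{eq:design}. It has probability $\gtrsim(1+\mathcal I)^{-2}$ and is independent of $(\omega,\varphi)$.

On this event, the two laws of $\bm A$ have divergence $O(dh\theta^2\psi(t)^2)=O(1)$. Take any of the $\gtrsim nh$ nodes $k$ with labels in the middle half of $U$. By Lemma~\ref{lem:bits}, any estimate of $W_{kj}$ has conditional expected absolute error $\gtrsim\theta h^\alpha|g(u_j)-g(u_j')|$. On the same event, $U$ holds at most $nh$ labels. Summing over $k$ and $j$, and using \eqref{eq:holder} and \eqref{eq:h}, we find that the average risk is
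\[
\gtrsim\theta\,\psi_q(t)\,(1+\mathcal I)^{-2}.
\]
Since $t\ge x$, we have $\psi_q(t)\gtrsim\psi_q(e^{-\mathcal I})$. \qed

\end{document}
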